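# On the Sharp Threshold in the Cautious BFGS Update for Nonconvex Unconstrained Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The cautious BFGS method of Li and Fukushima skips an update unless $y_k^Ts_k/\|s_k\|^2\ge\epsilon\|g_k\|^\alpha$. We determine how fast the constant $\epsilon$ may be sent to zero. Let the $j$th update be tested with $\epsilon_j$, where $\{\epsilon_j\}$ is positive and nonincreasing, and consider functions with Lipschitz continuous gradients and a bounded initial level set. With Wolfe-type line search, $\liminf\|g_k\|=0$ holds for all such functions and all admissible stepsizes if and only if $\sum\epsilon_j=\infty$. With Armijo backtracking, it holds for all such functions if and only if $\sum\epsilon_j^2=\infty$. Necessity is shown by examples in two variables, for all values of the line search constants.

**Key words:** unconstrained optimization, BFGS method, cautious update, global convergence, counterexample

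## 1 Introduction

Powell [12] proved that the BFGS method with Wolfe-type line search converges globally on smooth convex functions with bounded level sets. To dispense with convexity, Li and Fukushima [8] proposed to update the matrix only when

$$\frac{y_k^Ts_k}{\|s_k\|^2}\ge\epsilon\|g_k\|^\alpha. \tag{1.1}$$

Assuming a Lipschitz continuous gradient and a bounded level set, they proved $\liminf\|g_k\|=0$ for all $\epsilon,\alpha>0$, with either Wolfe-type or Armijo-type line search. The rule has since been widely used; see Mannel [9] for references and a limited memory version.

The work [8] was a step toward the ordinary BFGS method, which corresponds to $\epsilon=0$. That method is now known to fail. Counterexamples were given by Dai [2, 3], building on Powell [13], and by Mascarenhas [10, 11]. The example in [11] has bounded level sets. Recently, Diao [4] obtained examples for all Wolfe constants, with unbounded iterates. In each of these examples, however, the left-hand side of (1.1) tends to zero geometrically. They leave undecided the range between a constant $\epsilon$ and a geometrically decreasing one.

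We close this gap. Replace $\epsilon$ by a nonincreasing sequence $\{\epsilon_j\}$ whose index advances each time an update is made. We prove that the convergence theorem of [8] remains true

* for Wolfe-type line search, with arbitrary admissible stepsizes, exactly when $\sum_j\epsilon_j=\infty$;
* for Armijo backtracking, exactly when $\sum_j\epsilon_j^2=\infty$.

For $\epsilon_j=j^{-a}$, the conditions are $a\le1$ and $a\le1/2$. Thus the two line searches, which have the same guarantee in [8], need different amounts of caution.

Sufficiency follows from Carleman's inequality and the trace and determinant technique of [1, 12]. Related geometric mean estimates give complexity bounds in the convex case [5, 7], and a divergent series condition of the same kind is familiar from trust region methods [14].

Our main contribution is necessity. As in [2, 10, 11, 13], we first prescribe iterates and gradients and then interpolate a function. A geometrically contracting orbit cannot serve our purpose, so we construct patterns that can be repeated at a fixed scale for as long as desired. In the Wolfe case, the pattern repeats up to a shear of the plane, the function is infinitely differentiable, and no update is skipped. In the Armijo case, the iterates zigzag down a narrow channel and converge to a nonstationary point. On both examples the cautious method coincides with the ordinary one.

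Section 2 states the algorithm and Section 3 proves global convergence. Sections 4 and 5 contain the two examples.

Notation: $g(x)$ is the gradient of $f$ at $x$, $g_k=g(x_k)$, and $\|\cdot\|$ is the Euclidean norm. The letters $c$ and $C$ denote positive constants, independent of the iteration, whose values may change from line to line.

## 2 Algorithm

We consider the minimization of a continuously differentiable function $f:R^n\to R$. Given $x_k$ and a symmetric positive definite matrix $B_k$, put

$$p_k=-B_k^{-1}g_k,\quad s_k=\lambda_kp_k,\quad x_{k+1}=x_k+s_k,\quad y_k=g_{k+1}-g_k. \tag{2.1}$$

The BFGS formula is

$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_ky_k^T}{y_k^Ts_k}. \tag{2.2}$$

Wolfe-type line search, with $0<\sigma_1<\sigma_2<1$, requires

$$f(x_{k+1})\le f(x_k)+\sigma_1g_k^Ts_k,\qquad g_{k+1}^Ts_k\ge\sigma_2g_k^Ts_k. \tag{2.3}$$

As in [8], the unit stepsize is taken if it satisfies (2.3). Otherwise any $\lambda_k>0$ satisfying (2.3) is admissible. Armijo-type line search, with $\sigma,\rho\in(0,1)$, takes the largest $\lambda_k\in\{1,\rho,\rho^2,\ldots\}$ such that

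$$f(x_k+\lambda_kp_k)\le f(x_k)+\sigma\lambda_kg_k^Tp_k. \tag{2.4}$$

By the *ordinary* BFGS method we mean the method that uses (2.2) if $y_k^Ts_k>0$ and keeps $B_{k+1}=B_k$ otherwise. The second case cannot occur under (2.3).

**Algorithm 1**

**Step 0** Choose $x_0$, a symmetric positive definite $B_0$, a constant $\alpha\ge0$, positive numbers $\epsilon_1\ge\epsilon_2\ge\cdots$, and one of the two line searches. Set $k:=0$ and $j:=1$.

**Step 1** Stop if $g_k=0$. Otherwise compute the quantities (2.1), with $\lambda_k$ given by the line search.

**Step 2** If

$$\frac{y_k^Ts_k}{\|s_k\|^2}\ge\epsilon_j\|g_k\|^\alpha, \tag{2.5}$$

compute $B_{k+1}$ by (2.2) and set $j:=j+1$. Otherwise set $B_{k+1}:=B_k$.

**Step 3** Increase $k$ by one and return to Step 1.

**Remark.** A constant sequence $\{\epsilon_j\}$ gives the method of [8]. All $B_k$ are positive definite, so that $\Delta_k:=-g_k^Ts_k>0$. If $f$ is bounded below, either line search yields

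$$\sum_k\Delta_k<\infty. \tag{2.6}$$

## 3 Global Convergence

In this section we suppose that the algorithm does not stop, and we make the assumption used in [8].

**Assumption A:** There are a bounded convex set $D$ containing $\Omega=\{x\mid f(x)\le f(x_0)\}$ and a constant $L>0$ such that $\|g(x)-g(x')\|\le L\|x-x'\|$ for $x,x'\in D$.

Our aim is to prove

$$\liminf_{k\to\infty}\|g_k\|=0. \tag{3.1}$$

Define $q_k=s_k^TB_ks_k/\|s_k\|^2$ and $t_k=\|B_ks_k\|^2/s_k^TB_ks_k$. The Cauchy–Schwarz inequality and $B_ks_k=-\lambda_kg_k$ give

$$q_k\le t_k,\qquad \Delta_k=\lambda_k\|g_k\|^2/t_k. \tag{3.2}$$

**Lemma 3.1** *Let Assumption A hold. With either line search,*

$$\lambda_k\ge c\min\{1,q_k\}. \tag{3.3}$$

*If only finitely many updates are made, then $g_k\to0$.*

**Proof** Under (2.3) we have $y_k^Ts_k\ge(1-\sigma_2)\Delta_k$, that is,

$$\lambda_k\ge(1-\sigma_2)\frac{s_k^TB_ks_k}{y_k^Ts_k}. \tag{3.4}$$

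The right-hand side is at least $(1-\sigma_2)q_k/L$.

Under (2.4), suppose $\lambda_k<1$. The function $f(x_k+\lambda p_k)-f(x_k)-\sigma\lambda g_k^Tp_k$ is negative for small $\lambda>0$ and has a first positive zero $\lambda^*<\lambda_k/\rho$. The segment from $x_k$ to $x_k+\lambda^*p_k$ lies in $\Omega$. Hence $0\le(1-\sigma)g_k^Tp_k+\frac12L\lambda^*\|p_k\|^2$, and so $\lambda_k\ge2\rho(1-\sigma)q_k/L$.

If $B_k$ is eventually constant, then (3.2) and (3.3) give $\Delta_k\ge c\|g_k\|^2$, and (2.6) applies. □

It remains to exclude the following situation:

$$\text{updates occur at infinitely many iterations }k_1<k_2<\cdots,\ \text{ and }\ \|g_k\|\ge\delta>0\ \text{ for all }k. \tag{3.5}$$

For a sequence $\{a_k\}$ that is positive at these iterations, write

$$\mathcal G_J(a)=\Big(\prod_{j=1}^Ja_{k_j}\Big)^{1/J}.$$

Carleman's inequality [6, Theorem 334] states that $\sum_J\mathcal G_J(a)\le e\sum_ja_{k_j}$.

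**Lemma 3.2** *Let Assumption A and (3.5) hold. Then*

$$\sum_{j=1}^Jt_{k_j}\le\frac{CJ}{\epsilon_J}\quad\text{for all }J, \tag{3.6}$$

$$\mathcal G_J\Big(\frac{s^TBs}{y^Ts}\Big)\ge c\quad\text{whenever }\epsilon_J\ge J^{-2}, \tag{3.7}$$

$$\sum_{J=1}^\infty\epsilon_J\,\mathcal G_J(\lambda)<\infty. \tag{3.8}$$

**Proof** For $j\le J$, (2.5) gives $\|y_{k_j}\|^2/y_{k_j}^Ts_{k_j}\le L^2/(\delta^\alpha\epsilon_J)$. Taking traces in (2.2), we obtain

$$\operatorname{tr}B_{k_J+1}+\sum_{j=1}^Jt_{k_j}\le\operatorname{tr}B_0+\frac{JL^2}{\delta^\alpha\epsilon_J}\le\frac{CJ}{\epsilon_J}.$$

This proves (3.6). If $\epsilon_J\ge J^{-2}$, it also shows that $\det B_{k_J+1}\le(CJ^3)^n$, whose $J$th root is bounded. Since (2.2) multiplies the determinant by $y_k^Ts_k/s_k^TB_ks_k$, (3.7) follows.

Finally, (3.6) and the arithmetic-geometric mean inequality give $\mathcal G_J(t)\le C/\epsilon_J$. By (3.2), $\mathcal G_J(\Delta)\ge c\,\epsilon_J\mathcal G_J(\lambda)$. Now (3.8) follows from (2.6) and Carleman's inequality. □

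**Theorem 3.1** *Let Assumption A hold and $\sum_j\epsilon_j=\infty$. Then Algorithm 1 with Wolfe-type line search satisfies (3.1).*

**Proof** Otherwise (3.5) holds, by Lemma 3.1. By (3.4) and (3.7), $\mathcal G_J(\lambda)\ge c$ whenever $\epsilon_J\ge J^{-2}$. The sum of these $\epsilon_J$ is finite by (3.8), and the sum of the others is at most $\sum J^{-2}$. This is a contradiction. □

**Theorem 3.2** *Let Assumption A hold and $\sum_j\epsilon_j^2=\infty$. Then Algorithm 1 with Armijo-type line search satisfies (3.1).*

**Proof** Suppose again that (3.5) holds. Consider an index $J$ with $\epsilon_J\ge J^{-2/3}$. By (2.5) and (3.7), we have $\mathcal G_J(q)\ge c\,\epsilon_J$.

Let $E=\{k_j\mid j\le J,\ q_{k_j}>1\}$. For $k\in E$, (3.2) and (3.3) give $1/t_k\le C\Delta_k$. Hence, by (2.6) and (3.6),

$$|E|^2\le\Big(\sum_{k\in E}\frac1{t_k}\Big)\Big(\sum_{k\in E}t_k\Big)\le CJ^{5/3}.$$

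Also $q_k\le t_k\le CJ^{5/3}$ on $E$. Therefore $\mathcal G_J(\max\{1,q\})\le(CJ^{5/3})^{|E|/J}$ is bounded independently of $J$. By (3.3),

$$\mathcal G_J(\lambda)\ge\frac{c\,\mathcal G_J(q)}{\mathcal G_J(\max\{1,q\})}\ge c\,\epsilon_J.$$

Thus (3.8) shows that the sum of $\epsilon_J^2$ over these indices is finite. The remaining indices contribute at most $\sum J^{-4/3}$, a contradiction. □

## 4 A Counterexample with Wolfe-Type Line Search

We now show that neither theorem can be improved. We work in $R^2$ and write $x=(u,w)^T$. Examples in higher dimensions follow by adding the squares of further variables that start at zero. The next lemma allows us to ignore $\alpha$ and constant factors in both constructions.

**Lemma 4.1** *Suppose that a run of the ordinary BFGS method has bounded gradients and that, for every $j$, its $j$th update satisfies $y_k^Ts_k\ge c\,\epsilon_j\|s_k\|^2$. After a linear change of variables and a positive scaling of $f$, it is also a run of Algorithm 1, with the same stepsizes and with $B_0$ a multiple of the identity.*

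**Proof** Let $T=B_0^{-1/2}$, $K=\|B_0\|/c$ and $\tilde f(x)=Kt^2f(Tx/t)$, where $t>0$. The run is transformed into $\tilde x_k=tT^{-1}x_k$, $\tilde g_k=KtTg_k$, $\tilde B_k=KTB_kT$, and the line search conditions are unchanged. At the $j$th update, $\tilde y_k^T\tilde s_k\ge\epsilon_j\|\tilde s_k\|^2$. Choose $t$ so small that $\|\tilde g_k\|\le1$ for all $k$. Then (2.5) holds exactly at the iterations with $y_k^Ts_k>0$. □

We describe a gradient and a matrix by a *state* $(u,m,A,N,h)$, where $u\ne0$ is the first coordinate of the iterate, $A\neq0$, and $N,h>0$. With $\nu=(-m,1)^T$, $e_1=(1,0)^T$ and $\tau=m-A$, the state represents

$$g=\frac{\nu+Ae_1}{u}=\frac1u\begin{pmatrix}-\tau\\1\end{pmatrix},\qquad B=\frac{\nu\nu^T}{Nu^2}+\frac{gg^T}{h}. \tag{4.1}$$

The matrix $B$ is positive definite, and $p=-(hu/A)(1,m)^T$. In particular, the first coordinate of the unit trial point $x+p$ is

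$$v=u(1-h/A). \tag{4.2}$$

Let $r\ne0$ and $\omega\ge0$, and suppose that $\Delta:=(1-r)A>0$. The *step $(r,\omega)$* uses the stepsize $\lambda=\Delta/h$ and prescribes the next gradient as follows:

$$s=(r-1)u\begin{pmatrix}1\\m\end{pmatrix},\qquad u_+=ru,\qquad g_+=\frac{\nu-\omega rAe_1}{ru}.$$

Then

$$g^Ts=-\Delta,\qquad g_+^Ts=\omega\Delta,\qquad \tau_+=\tau+(1+\omega r)A. \tag{4.3}$$

Put

$$a=\frac{1+\omega r}{(1+\omega)r},\qquad d=aN-\omega rA.$$

We call the step *regular* if $\Delta>0$ and $d\ne0$.

**Lemma 4.2** *After a regular step and the update (2.2), the pair $(g_+,B_+)$ is again represented by a state, and*

$$h_+=a^2N+\frac{\omega^2\Delta}{1+\omega},\qquad A_+=\frac{(1+\omega)r^2Ah_+}{(1-r)d},\qquad N_+=\frac{A_+N}{r^2d}. \tag{4.4}$$

*If $\omega=0$, then $d=N/r\neq0$ and*

$$h_+=\frac N{r^2},\qquad A_+=\frac{rA}{1-r},\qquad N_+=\frac A{1-r}. \tag{4.5}$$

**Proof** Direct substitution gives

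$$y=\frac1u\Big(\frac{1-r}r\nu-(1+\omega)Ae_1\Big),\quad g_+=\frac au\nu+\frac\omega{1+\omega}y,\quad B_+=\frac{\nu\nu^T}{Nu^2}+\frac{yy^T}{(1+\omega)\Delta}.$$

Since $\nu$ and $y$ are independent, $B_+p_+=-g_+$ means that $\nu^Tp_+=-aNu$ and $y^Tp_+=-\omega\Delta$. This yields the formula for $h_+:=-g_+^Tp_+$, and also

$$e_1^Tp_+=-\frac{u(1-r)d}{(1+\omega)rA}\ne0.$$

Let $m_+$ be the slope of $p_+$ and $A_+=m_+-\tau_+$. Then $-h_+=A_+e_1^Tp_+/u_+$, which gives $A_+$.

The matrix $B_+-g_+g_+^T/h_+$ is positive semidefinite of rank one and annihilates $p_+$. Hence it equals $\nu_+\nu_+^T/(N_+u_+^2)$ for some $N_+>0$. Computing $\det B_+$ from its two representations, we get

$$\frac{(1+\omega)A}{(1-r)Nu^4}=\frac{A_+^2}{N_+h_+u_+^4},$$

which gives $N_+$. □

The recurrences (4.4) are homogeneous of degree one in $(A,N)$, and their right-hand sides do not involve $u$, $m$ or $h$.

Fix $\gamma=\min\{\sigma_2,1/4\}$ and a large number $R$. A *cycle with parameters $(z,b)$* starts from a state with $A_0<0$ and consists of the four steps

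$$(r_0,\omega_0)=(R,0),\qquad (r_1,\omega_1)=\Big(1-\frac{1+\gamma}{zR^2},\ \gamma\Big),$$

$$(r_2,\omega_2)=(1+\gamma,\ \gamma),\qquad (r_3,\omega_3)=\Big(-\frac b{r_0r_1r_2},\ 0\Big).$$

Thus $u_4=-bu_0$. By (4.5), none of $A_i,N_i,h_i$ with $1\le i\le4$ depends on $(N_0,h_0)$, except for $h_1=N_0/R^2$.

**Lemma 4.3** *Let $u_0=1$, $A_0=-1$ and $b=1$. If $R$ is large enough, the four steps are regular for all $z\in[1/2,2]$, and there is $z^*\in(1/2,2)$ with the following properties.*

(i) *$A_4=-1$ for $z=z^*$, and $-1<A_4<0$ for $1/2\le z<z^*$.*

(ii) *For $z=z^*$, we have $\tau_0-\tau_4>\Delta_0+\Delta_1+\Delta_2+\Delta_3$.*

(iii) *For $z=z^*$ and $(N_0,h_0)=(N_4,h_4)$, we have $u_0<v_1<u_2<v_2<u_1<v_3<u_3<v_0$.*

**Proof** Apply Lemma 4.2 four times. As $R\to\infty$, the ratio of each quantity below to the listed value tends to one, uniformly in $z\in[1/2,2]$. We use that $a\to1$ in step 1 and that $a$ is constant in step 2.

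| $i$ | $A_i$ | $N_i$ | $h_i$ | $\Delta_i$ | $d_i$ |
|---|---|---|---|---|---|
| 0 | $-1$ | $N_0$ | $h_0$ | $R$ | $N_0/R$ |
| 1 | $1$ | $1/R$ | $N_0/R^2$ | $(1+\gamma)/(zR^2)$ | $-\gamma$ |
| 2 | $-zR/\gamma$ | $z/\gamma^2$ | $1/R$ | $zR$ | $(1+\gamma)zR$ |
| 3 | $(1+\gamma)zR$ | $z/(\gamma^2(1+\gamma)^2)$ | $\gamma^2zR/(1+\gamma)$ | $(1+\gamma)zR$ | $N_3/r_3$ |
| 4 | $-z$ | $(1+\gamma)zR$ | $zR^2/\gamma^2$ | | |

So the steps are regular. Since $A_4$ is continuous in $z$, the equation $A_4=-1$ has a smallest root $z^*$ in $[1/2,2]$. This root satisfies (i), and $z^*\to1$.

Let $z=z^*$. By (4.3),

$$\frac{\tau_0-\tau_4}R\to\frac{1+\gamma+\gamma^2}\gamma-(1+\gamma)=\frac1\gamma\ge4,\qquad \frac1R\sum_{i=0}^3\Delta_i\to3+\gamma<4.$$

This proves (ii). For (iii), we have $u_1=R$ and, by (4.2),

$$u_1-v_1\to1+\gamma,\qquad u_1-u_2\sim\frac{1+\gamma}R,\qquad v_2-u_2\sim\frac\gamma R,$$

$$v_3\sim\frac{1+2\gamma}{1+\gamma}R,\qquad u_3\sim(1+\gamma)R,\qquad v_0\sim\frac{R^2}{\gamma^2}.$$

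These relations give the stated order. □

The cycle $(z^*,1)$ reproduces $(A,N,h)$, reverses the sign of $u$, and lowers $\tau$. We can therefore repeat it without any decay of $y_k^Ts_k$.

**Theorem 4.1** *Let $\sum_j\epsilon_j<\infty$, $\alpha\ge0$ and $0<\sigma_1<\sigma_2<1$. There exist $f\in C^\infty(R^2)$ with bounded level sets and a run of Algorithm 1 with Wolfe-type line search, with $B_0$ a multiple of the identity, in which no update is skipped and $\inf_k\|g_k\|>0$. The steps also satisfy the strong Wolfe condition $|g_{k+1}^Ts_k|\le\sigma_2|g_k^Ts_k|$.*

**Proof** Fix $R$ as in Lemma 4.3. By (iii), there is an even $C^\infty$ function $\zeta:R\to[0,1]$, with compact support not containing $0$, that equals one near the four numbers $u_i$ and zero near the four numbers $v_i$.

*Choice of the cycles.* For a cycle started with $A_0=-\eta$, the quantities $u_i/u_0$, $A_i/\eta$, $\Delta_i/\eta$, $(\tau_i-\tau_0)/\eta$, $N_4/\eta$ and $h_4/\eta$ depend only on $(z,b)$, and they are continuous near $(z^*,1)$. If the cycle follows another one, then $v_i/u_0$ is a continuous function of the parameters of the two cycles.

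Hence there is $\mu\in(0,z^*-1/2)$ with the following property. If both cycles have $|z-z^*|\le\mu$ and $|b-1|\le\mu$, and the second starts with $1\le|u_0|\le1+\mu$, then the second is regular, satisfies the inequality in (ii), and has

$$\zeta=1\ \text{near }u_i,\qquad \zeta(v_i)=0\qquad(i=0,1,2,3). \tag{4.6}$$

Put $z'=z^*-\mu$. Let $U$ consist of $1$, $R$, and the values of $Rr_1$ and $Rr_1r_2$ for $z=z^*$ and $z=z'$. For large $R$ these are six distinct numbers. By (i), we can choose $\mu'\in(0,\mu]$ and $0<\vartheta_1<\vartheta_2<1$ so that the intervals $[\bar u,(1+\mu')\bar u]$, $\bar u\in U$, are disjoint, and so that every cycle $(z',b)$ with $|b-1|\le\mu'$ has $A_4/A_0\in[\vartheta_1,\vartheta_2]$. Let $b_i=1+\mu'/(i+1)$.

We arrange the run in *stages* $i=0,1,\ldots$. Stage $i$ consists of $2J_i$ cycles $(z^*,1)$ followed by one cycle $(z',b_{i+1}/b_i)$. The initial state has $u=b_0$, $m=0$ and $(A,N,h)=\epsilon_1(-1,N_4,h_4)$, with $N_4,h_4$ taken from (iii). Thus the first cycle behaves as if it followed a cycle $(z^*,1)$, and (4.6) holds throughout the run.

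Every cycle of stage $i$ starts with $|u|=b_i$ and $A=-\eta_i$, where $\eta_0=\epsilon_1$ and $\vartheta_1\le\eta_{i+1}/\eta_i\le\vartheta_2$. The numbers $\eta_i$ do not depend on the $J_i$, so we may define

$$J_i=\#\{j\mid\epsilon_j>\eta_{i+1}\}.$$

An iteration $k$ of stage $i+1$ has $k\ge J_i$. Consequently,

$$\epsilon_{k+1}\le\eta_i\quad\text{for every iteration $k$ of stage }i. \tag{4.7}$$

Moreover,

$$\sum_iJ_i\eta_{i+1}=\sum_j\ \sum_{i:\,\eta_{i+1}<\epsilon_j}\eta_{i+1}\le\frac1{1-\vartheta_2}\sum_j\epsilon_j<\infty.$$

From now on, subscripts $k$ refer to the whole run. In stage $i$, both $A_k$ and $\tau_{k+1}-\tau_k$ are $O(\eta_i)$. It follows that $\tau_k$ and $m_k$ converge.

*The iterates and function values.* Let $\ell_k=w_k-m_ku_k$ be the intercept of the $k$th search line. Since $x_{k+1}$ lies on two consecutive search lines,

$$\ell_{k+1}-\ell_k=-(m_{k+1}-m_k)u_{k+1}.$$

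In stage $i$ these increments are $O(\eta_i)$, and they change sign from one cycle $(z^*,1)$ to the next. So $\ell_k$ has period eight along these cycles, and it stays within $O(\eta_i)$ of its value at the start of the stage. Hence $\ell_k$ converges. We choose $w_0$, which is still free, so that the limit is zero. Then $\ell_k=O(\eta_i)$ in stage $i$, and $\{x_k\}$ is bounded.

Put $f_k=\tau_k$ at the start of each cycle, and $f_{k+1}=f_k-\Delta_k$ for its first three steps. By the inequality in (ii),

$$f_{k+1}\le f_k-\Delta_k\quad\text{for all }k. \tag{4.8}$$

*The function.* The function $w/u+\psi(u)$ has value $f_k$ and gradient $g_k$ at $x_k$ if and only if

$$\psi(u_k)=(f_k-\tau_k)-A_k-\frac{\ell_k}{u_k},\qquad \psi'(u_k)=\frac1{u_k}\Big(A_k+\frac{\ell_k}{u_k}\Big). \tag{4.9}$$

In stage $i$ the right-hand sides are $O(\eta_i)$, and $u_k\in\pm b_iU$.

These conditions are consistent. Indeed, two iterates with the same $u$ belong to the same stage, and their indices differ by a multiple of eight. Each of them either lies in a cycle $(z^*,1)$ or is one of the first two iterates of the last cycle. The right-hand sides of (4.9) have period eight along the cycles $(z^*,1)$. This periodicity extends to the first two iterates of the last cycle, because the first step of a cycle does not involve $(z,b)$.

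For small $c$, the intervals of radius $\delta_i=c(i+1)^{-2}$ about the points of $\pm b_iU$, $i\ge0$, are pairwise disjoint. At each point that is visited, multiply the affine function with the data (4.9) by a fixed smooth cutoff, equal to one near the center and scaled to this interval. Let $\psi$ be the sum of these terms. Stage $i$ contributes at most twelve terms, whose derivatives of order $l$ are $O(\eta_i\delta_i^{-l})$. These bounds are summable for every $l$, so $\psi\in C^\infty(R)$.

Let $\varphi\ge0$ be a $C^\infty$ function that vanishes on an open interval containing all $w_k$ and equals $w^2$ for large $|w|$. Define

$$f(u,w)=\zeta(u)\Big(\frac wu+\psi(u)\Big)+(1-\zeta(u))(f_0+1+u^2)+\varphi(w).$$

This function is $C^\infty$ and has bounded level sets. By (4.6) and (4.9), it has the prescribed values and gradients. Also $f(x_k+p_k)>f_0$, so the unit stepsize is never acceptable. By (4.3), (4.8) and $0\le\omega\le\sigma_2$, our stepsizes satisfy (2.3) and the strong Wolfe condition. We have thus obtained a run of the ordinary BFGS method.

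Since $\{u_k\}$ is bounded and bounded away from zero, and $\{\tau_k\}$ is bounded, (4.1) gives $c\le\|g_k\|\le C$. Since $\{s_k\}$ is bounded, (4.7) gives, in stage $i$,

$$y_k^Ts_k\ge\Delta_k\ge c\,\eta_i\ge c\,\epsilon_{k+1}\|s_k\|^2.$$

Lemma 4.1 completes the proof. □

## 5 A Counterexample with Armijo-Type Line Search

In Section 4, an update with curvature of order $\eta$ lowered $f$ by an amount of order $\eta$. We now show that with backtracking the decrease can be of order $\eta^2$. All matrices in this section are diagonal, which is made possible by the following lemma.

**Lemma 5.1** *Let $B^{-1}=\operatorname{diag}(P,S)$ with $P,S>0$, and let $g=(-\pi/P,1)^T$, so that $s=\lambda(\pi,-S)^T$. Let $S_+>0$, and suppose that*

$$P_+:=P+\pi^2(S-S_+)/S^2>0.$$

*If $y=\lambda(\pi/P_+,-S/S_+)^T$, then $y^Ts>0$ and (2.2) gives $B_+^{-1}=\operatorname{diag}(P_+,S_+)$.*

**Proof** Positivity of $y^Ts$ is clear. The inverse form of (2.2) is

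$$B_+^{-1}=\Big(I-\frac{sy^T}{y^Ts}\Big)B^{-1}\Big(I-\frac{ys^T}{y^Ts}\Big)+\frac{ss^T}{y^Ts}.$$

Thus $B_+^{-1}y=s$, and $\nu^TB_+^{-1}\nu=\nu^TB^{-1}\nu$ for the vector $\nu=(S,\pi)^T$ orthogonal to $s$. Since $y$ and $\nu$ are independent, these conditions determine a symmetric $2\times2$ matrix. The matrix $\operatorname{diag}(P_+,S_+)$ satisfies them. □

Assume that $\sum_j\epsilon_j^2<\infty$. Put

$$\kappa=(1-\sigma)\rho/4,\qquad \eta_i=\rho^i,\qquad J_i=\#\{j\mid\epsilon_j>\eta_{i+1}\}.$$

Exchanging the order of summation as in Section 4 gives $\sum_iJ_i\eta_i^2<\infty$. Fix an integer $l\ge1$ with $1+\rho^l<1/\rho$, and let $i_0$ be a large integer. In this section, the constants in $O(\cdot)$ depend only on $\rho$ and $\sigma$, and $o(1)$ denotes a quantity that tends to zero, uniformly in the iteration, as $i_0\to\infty$.

For $i\ge i_0$, let *stage $i$* be an interval of the $w$-axis made up of

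$$\big\lceil\eta_i^{-1/2}+3J_i\eta_i/\kappa\big\rceil$$

consecutive *blocks* of length $\kappa\eta_i$, each containing its upper endpoint but not its lower one. The total length $W$ of the stages is finite. We lay them out in order from $W$ downward, so that they partition $(0,W]$. We use three functions of $w$.

* The function $\eta(w)$ equals $\eta_i$ on stage $i$.
* The function $\theta(w)$ is constant on each block and alternates between $\rho^l$ and $\rho^{l+1}$ from block to block.
* The nondecreasing function $r(w)$ rises from $\eta_{i+1}$ to $\eta_i$ across stage $i$, following a rescaled copy of a fixed smooth profile that is constant near both ends. It equals $0$ for $w\le0$ and $\eta_{i_0}$ for $w\ge W$.

Stage $i$ has length at least $\kappa\eta_i^{1/2}$. Hence

$$\rho\eta(w)\le r(w)\le\eta(w),\qquad r'(w)=O(\eta(w)^{1/2}),\qquad r''(w)=O(1) \tag{5.1}$$

on $(0,W]$, and $r$ has a Lipschitz continuous derivative on the whole line.

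We group the iterations in pairs, called *passes*. Start with

$$x_0=(-r(W),W)^T,\qquad S_0=\eta_{i_0},\qquad P_0=2\eta_{i_0}^{-9/4}.$$

Pass $j=0,1,\ldots$ begins at $x_{2j}$ with $B_{2j}^{-1}=\operatorname{diag}(P_j,S_j)$. It *belongs* to the block containing $w_{2j}$, and within the pass $\eta,\theta,r$ denote the values at $w_{2j}$. Define

$$S_{j+1}=\begin{cases}\rho\eta,&j\text{ even},\\ \eta,&j\text{ odd},\end{cases}\qquad \lambda_{2j}=\frac{\eta S_{j+1}}{S_j},\qquad \lambda_{2j+1}=\theta\lambda_{2j},$$

$$\pi_j=\frac{(-1)^jr-u_{2j}}{(1+\theta)\lambda_{2j}},\qquad P_{j+1}=P_j+\pi_j^2\,\frac{S_j-S_{j+1}}{S_j^2},$$

and prescribe

$$g_{2j}=\begin{pmatrix}-\pi_j/P_j\\1\end{pmatrix},\qquad g_{2j+1}=\begin{pmatrix}-\pi_j/P_j+\lambda_{2j}\pi_j/P_{j+1}\\1-\eta\end{pmatrix}. \tag{5.2}$$

The first iteration of the pass makes the update of Lemma 5.1, and the second leaves the matrix unchanged. The search directions are then

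$$p_{2j}=\begin{pmatrix}\pi_j\\-S_j\end{pmatrix},\qquad p_{2j+1}=\begin{pmatrix}\pi_j(P_{j+1}/P_j-\lambda_{2j})\\-(1-\eta)S_{j+1}\end{pmatrix}. \tag{5.3}$$

**Lemma 5.2** *If $i_0$ is large enough, the construction continues indefinitely, every $\lambda_k$ is a positive integer power of $\rho$, and $x_k\to0$. Stage $i$ contains at least $J_i$ passes. With $c_0=\rho^{l+4}/2$, the iterations $k=2j,2j+1$ of pass $j$ satisfy*

$$c_0\eta^2\le w_k-w_{k+1}\le\eta^2, \tag{5.4}$$

$$(-1)^j(u_{2j},\,u_{2j+1},\,u_{2j+2})=r\Big(-1,\ \frac{1-\theta}{1+\theta},\ 1\Big)+o(\eta), \tag{5.5}$$

$$e_1^Tg_k=O(\eta^{9/4}),\qquad \Delta_k=(1+o(1))(w_k-w_{k+1}), \tag{5.6}$$

$$y_{2j}^Ts_{2j}\ge c\,\eta\|s_{2j}\|^2,\qquad y_{2j+1}^Ts_{2j+1}<0. \tag{5.7}$$

**Proof** The recurrences for $w_k$, $S_j$ and $\lambda_k$ do not involve $u_k$ or $P_j$, so we treat them first. As long as consecutive passes belong to the same or adjacent blocks, we have $\rho^2\eta\le\lambda_{2j}\le\eta/\rho$. The two decrements of $w$ are $\eta S_{j+1}$ and $\theta\lambda_{2j}(1-\eta)S_{j+1}$, which gives (5.4). They are much smaller than the lengths of the current and next blocks. By induction, no block is jumped over, $w_k$ decreases to zero, and each block of stage $i$ contains at least $\kappa/(3\eta_i)$ passes. So stage $i$ contains at least $J_i$ passes.

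Next we prove by induction that

$$|u_{2j}+(-1)^jr|\le\eta^{3/2},\qquad P_j\ge\eta^{-9/4}. \tag{5.8}$$

Suppose this holds up to pass $j$. Then $c\le|\pi_j|\le C$ and $P_{j+1}-P_j=O(1/\eta)$. In particular, $P_{j+1}>0$ and $P_{j+1}/P_j-\lambda_{2j}=1+O(\eta)$. By (5.3) and the definition of $\pi_j$, we obtain (5.5), and more precisely $u_{2j+2}=(-1)^jr+O(\eta^2)$. In view of (5.1), this gives the first inequality of (5.8) for pass $j+1$.

For the second inequality, write

$$P_{j+1}-P_j=\Big(\frac{\lambda_{2j}\pi_j}\eta\Big)^2\frac{S_j-S_{j+1}}{S_{j+1}^2},\qquad |\lambda_{2j}\pi_j|=(1+o(1))\frac{2r}{1+\theta}.$$

Let $j'<j$ be even, and suppose that passes $j'-1,j',j'+1$ belong to one block. Then $(S_{j'},S_{j'+1},S_{j'+2})=(\eta,\rho\eta,\eta)$, with the parameters of pass $j'$. Hence

$$P_{j'+2}-P_{j'}=\Big(\frac{2r}{(1+\theta)\eta}\Big)^2\frac{(1-\rho)(\rho^{-2}-1+o(1))}\eta\ge\frac c\eta.$$

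All but at most three passes of a block, or of an initial part of a block, can be paired in this way. Thus, within a block, $P$ never falls more than $O(1/\eta)$ below its value on entry, and a completed block increases $P$ by at least $c/\eta^2$.

It follows that if $P\ge2\eta_i^{-9/4}$ on entering stage $i$, as is true for $i=i_0$, then $P\ge\eta_i^{-9/4}$ throughout the stage. Since the stage has at least $\eta_i^{-1/2}$ blocks, on leaving it we have $P\ge c\,\eta_i^{-5/2}\ge2\eta_{i+1}^{-9/4}$. This completes the induction, and (5.5) shows that $x_k\to0$.

Now (5.6) follows from (5.2), (5.4) and (5.8). Finally,

$$\frac{y_{2j}^Ts_{2j}}{\|s_{2j}\|^2}\ge\frac{S_j^2/S_{j+1}}{\pi_j^2+S_j^2}\ge c\,\eta,$$

while $y_{2j+1}=(O(\eta^{9/4}),\eta)^T$ gives

$$y_{2j+1}^Tp_{2j+1}=-\eta(1-\eta)S_{j+1}+O(\eta^{9/4})<0.\qquad\square$$

By (5.7), the matrices above are exactly those of the ordinary BFGS method. It remains to find a function that has the gradients (5.2) and makes backtracking select our stepsizes.

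**Theorem 5.1** *Let $\sum_j\epsilon_j^2<\infty$, $\alpha\ge0$ and $\sigma,\rho\in(0,1)$. There exist $f\in C^1(R^2)$, with bounded level sets and a gradient that is Lipschitz continuous on bounded sets, a point $x_0$, and a multiple $B_0$ of the identity, such that the iterates of Algorithm 1 with Armijo-type line search converge to a nonstationary point. An update is skipped only when $y_k^Ts_k<0$.*

**Proof** We take

$$f(u,w)=w+\min\{w,0\}^2+F_1(u,w)+F_2(u,w)+F_3(u,w).$$

The terms $F_1$ and $F_2$ adjust the second and first components of the gradient, respectively, and $F_3$ rejects the larger trial steps.

*The term $F_1$.* For each of the two values of $\theta$, choose a smooth function $X_\theta$ equal to one near $(1-\theta)/(1+\theta)$, such that the two supports are disjoint compact subsets of $(0,1)$. Let $\chi$ be smooth, equal to one near $[0,1]$, and supported in $(-\rho/2,1+\rho/2)$. To a block with upper endpoint $\bar w$ and parameters $\eta,\theta$, assign the function

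$$\eta\,(\bar w-w)\ \chi\Big(\frac{\bar w-w}{\kappa\eta}\Big)\,X_\theta\Big(\frac{|u|}{r(\bar w)}\Big).$$

Let $F_1$ be the sum of these functions over all blocks.

The support of a term reaches at most halfway into the adjacent blocks, and $r(w)/r(\bar w)=1+o(1)$ there. By (5.5), the term vanishes near all even iterates. Since $\theta$ alternates, it also vanishes near the odd iterates of passes belonging to other blocks. Near the odd iterates of its own block it equals $\eta(\bar w-w)$. Therefore

$$F_1(x_{2j})=0,\quad \nabla F_1(x_{2j})=0,\quad 0\le F_1(x_{2j+1})\le2\kappa\eta^2,\quad \nabla F_1(x_{2j+1})=(0,-\eta)^T. \tag{5.9}$$

Each term has values $O(\eta^2)$, first derivatives $O(\eta)$ and second derivatives $O(1)$, and every point lies in at most three supports. Hence the partial sums converge in $C^1$ and have uniformly bounded second derivatives. So $\nabla F_1$ is Lipschitz continuous on $R^2$.

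*The term $F_2$.* By (5.4), the discs with centers $x_k$ and radii $c_0\eta^2/3$ are disjoint, where $\eta$ is the parameter of the pass containing iteration $k$. Multiply $(e_1^Tg_k)(u-u_k)$ by a fixed smooth cutoff, equal to one near the center and scaled to the $k$th disc. Let $F_2$ be the sum of these terms. Then

$$F_2(x_k)=0,\qquad \nabla F_2(x_k)=(e_1^Tg_k,0)^T.$$

By (5.6), the terms have first derivatives $O(\eta^{9/4})$ and second derivatives $O(\eta^{1/4})$. As before, $\nabla F_2$ is Lipschitz continuous.

*The term $F_3$.* Consider a point $(\hat u,\hat w)^T=x_k+ts_k$, where $t\ge1/\rho$ and $k$ belongs to pass $j$. By (5.5),

$$(-1)^j\hat u-r=\begin{cases}2r\Big(\dfrac t{1+\theta}-1\Big)+o(t\eta),&k=2j,\\[2mm] \dfrac{2r\theta(t-1)}{1+\theta}+o(t\eta),&k=2j+1.\end{cases}$$

Since $1\le\rho t$ and $\rho<1/(1+\theta)$, there is $\xi>0$, depending only on $\rho$, such that for large $i_0$

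$$|\hat u|\ge r+3\xi tr. \tag{5.10}$$

Define

$$F_3(u,w)=(\xi\rho)^{-2}\max\{0,\ |u|-(1+\xi)r(w)\}^2.$$

By (5.1), its gradient is Lipschitz continuous on bounded sets. For large $i_0$, all iterates and the supports of all terms of $F_1$ and $F_2$ lie in the channel $|u|<(1+\xi)r(w)$, where $F_3$ vanishes. It follows that $\nabla f(x_k)=g_k$ for all $k$. Since $F_1$, $F_2$ and $r$ are bounded, $f$ has bounded level sets.

*The line search.* We have $w_{2j}-w_{2j+1}\ge\rho\eta^2$ and $2\kappa=(1-\sigma)\rho/2$. Hence (5.9) and (5.6) give, for both iterations of a pass,

$$f(x_k)-f(x_{k+1})\ge\frac{1+\sigma}2(w_k-w_{k+1})>\sigma\Delta_k.$$

So $\lambda_k$ satisfies (2.4).

A larger trial stepsize leads to a point $x_k+ts_k$ with $t\ge1/\rho$. Since $\hat w<w_{2j}$, we have $r(\hat w)\le r$. Then (5.10) gives

$$|\hat u|-(1+\xi)r(\hat w)\ge2\xi\rho t\eta.$$

At this point $F_1=F_2=0$ and $F_3\ge4t^2\eta^2$. By (5.4) and (5.9),

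$$f(x_k+ts_k)-f(x_k)\ge(4t^2-t-2\kappa)\eta^2>0.$$

Thus backtracking selects exactly $\lambda_k$, and we have a run of the ordinary BFGS method with $x_k\to0$ and $g_k\to(0,1)^T$.

Pass $j$ makes the $(j+1)$st update. If it belongs to a stage $i>i_0$, then $j\ge J_{i-1}$, and so $\epsilon_{j+1}\le\eta_i$. Stage $i_0$ contains only finitely many passes. By (5.7), therefore, $y_{2j}^Ts_{2j}\ge c\,\epsilon_{j+1}\|s_{2j}\|^2$ for all $j$ and some $c>0$. Lemma 4.1 completes the proof. □

## 6 Conclusion

For nonincreasing thresholds indexed by the number of updates, we have found exactly how much caution is needed to guarantee (3.1) under Assumption A. The condition is $\sum\epsilon_j=\infty$ for Wolfe-type line search (Theorems 3.1 and 4.1) and $\sum\epsilon_j^2=\infty$ for Armijo-type line search (Theorems 3.2 and 5.1). It does not depend on $\alpha$, on the line search constants, or on the dimension $n\ge2$. For instance, $\epsilon_j=1/j$ is safe with the first line search and can lead to a nonstationary limit with the second.

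Some questions lie outside these results. The Wolfe example uses a particular admissible choice of stepsizes. Unlike the examples in [3, 11], it uses neither unit steps nor exact line searches, and weaker conditions might suffice for such steps. The Armijo example is only shown to have the smoothness in Assumption A, so the condition for smoother functions may differ. Finally, both examples remain valid if $\epsilon_j$ in (2.5) is replaced by $\epsilon_{k+1}$, but our convergence proofs do not cover thresholds that also decrease at skipped iterations.
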